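\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fid}{\mathrm{F}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{Optimal complementation and dualization of projector states}
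\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ copies of $P/r$, where $P$ is an unknown rank-$r$ projector on $\C^d$, we ask for $k$ copies of the maximally mixed state on the \emph{kernel} of $P$, to fidelity $1-\eps$. Assume $kr\ge d$, which rules out trivial solutions. We show that this takes $(1+o(1))\,kr^2/\eps$ copies as $\eps\to0$. The \emph{transpose} of the kernel state is far cheaper: for $r\ge2$ and $\eps\le 1/800$, its sample complexity is
\[
\Theta\Big(r^2+r\sqrt k+\frac{rk}{d-r}+r\log\frac1\eps\Big).
\]
When $d$ and $kr/d$ tend to infinity, this task has a sharp threshold, which we locate. For example, when $\sqrt d\ll n\ll d$, the number of outputs of the Werner--Holevo channel obtainable from $n$ copies of a pure state is $(1+o(1))\,n^2/4$.

These results follow from an exact reduction of cloning, transposing and complementing projector states to a classical optimization over Young diagrams. Its main ingredient extends Werner's optimal cloning theorem to every pair of irreducible representations of $U(d)$: the optimal fidelity is an explicit product over positive roots.
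\end{abstract}

\tableofcontents

\section{Introduction}

Given samples from an unknown subspace, how hard is it to produce samples from its orthogonal complement? For a line in $\C^2$ this is the universal-NOT problem of Bu\v{z}ek, Hillery and Werner \cite{BHW99}. No finite number of copies solves it exactly, and the best error decays only inversely with the number of copies. In this paper we study subspaces of any dimension, and any number of outputs.

Write $d=r+s$ with $r,s\ge1$. A \emph{projector state} is a state $P/r$, where $P$ is a rank-$r$ orthogonal projector on $\C^d$. Fanizza, Grinko, Scharnhorst and Spilecki \cite{FGSS26} showed that these states are hard instances for two basic tasks. For $r\le d/2$ and small $\eps$, it takes $\Theta(krd/\eps)$ copies to make $k$ extra copies with fidelity $1-\eps$, and equally many to make $k$ transposed copies. The cloning result was obtained independently by Jeon, Sohn and Oh \cite{JSO26}.

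Transposition and complementation are commuting involutions on projectors, so there are four natural targets:
\[
Q=P\ \ (\text{cloning}),\quad Q=P^T\ \ (\text{transposition}),\quad Q=I-P\ \ (\text{complementation}),\quad Q=I-P^T\ \ (\text{dualization}).
\]
The last name is borrowed from coding theory: $I-P^T$ projects onto the vectors $y$ with $\sum_i x_iy_i=0$ for every $x$ in the range of $P$. For each task, let
\[
F(n,k)=\max_{\cC}\,\min_P\ \Fid\Big(\cC\big((P/r)^{\otimes n}\big),\,(Q/\tr Q)^{\otimes k}\Big),
\]
where $\cC$ ranges over channels and $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. For cloning, $k$ now counts all the outputs. The \emph{sample complexity} is the least $n$ with $F(n,k)\ge1-\eps$. In the last two tasks, outputting $(I/d)^{\otimes k}$ already gives fidelity at least $1-kr/d$, so our lower bounds for them assume $kr\ge d$.

Dualization is the composition of two unphysical operations, and one might expect it to cost as much as they do. Pure states suggest otherwise. When $r=1$, the Werner--Holevo channel $X\mapsto(\tr(X)I-X^T)/(d-1)$ \cite{WH02} turns one input into one perfect output, so $n=k$ suffices. But this channel fails for $r\ge2$, and even for $r=1$ it need not be the best use of many copies. So we ask:
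\begin{center}
\emph{How many copies of a projector state does it take to dualize it?}
\end{center}
Our main result answers this question.

\begin{theorem}[Sample complexity of dualization]\label{thm:dual}
Let $M=k/s+2\sqrt k$ and $n^*=r(\sqrt r+\sqrt M)^2$.
\begin{enumerate}
\item[(i)] For all $r,s,k\ge1$ and $\eps\in(0,1)$, fidelity $1-\eps$ is achievable whenever
\[
n\ge r\Big(\sqrt r+\sqrt M+2\sqrt{\ln(4r/\eps)}\Big)^2 .
\]
\item[(ii)] Suppose $kr\ge d$ and $\eps\le1/800$. If $r\ge2$, the sample complexity is
\[
\Theta\big(r^2+r\sqrt k+rk/s+r\log(1/\eps)\big),
\]
with universal constants. If $r=1$, the lower bound holds without the last term.
\item[(iii)] Let $r,s,k$ vary in any way such that $d\to\infty$ and $kr/d\to\infty$, and fix $\delta\in(0,1)$. Then $F(n,k)\to1$ if $n\ge(1+\delta)n^*$, and $F(n,k)\to0$ if $n\le(1-\delta)n^*$.
\end{enumerate}
\end{theorem}

For $r=1$ and $d\ll k\ll d^2$, the threshold is $n^*\sim2\sqrt k$. Thus $n$ copies of a pure state yield about $n^2/4$ outputs of the Werner--Holevo channel when $\sqrt d\ll n\ll d$, and no more. The constant $2$ is the one in Ulam's problem on longest increasing subsequences.

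Each of the two constituent operations is much more expensive.

\begin{theorem}[Sample complexity of complementation]\label{thm:comp}
Let $\eps\le1/4$. If $kr\ge d$, the sample complexity of complementation is
\[
\Big(1\pm O\big(\sqrt{\eps\log(1/\eps)}\big)\Big)\cdot\frac{kr^2}{\eps},
\]
with a universal implied constant. If $ks\ge d$, the same holds for transposition, with $krs$ in place of $kr^2$.
\end{theorem}

For instance, take $r=d/2$, $k=d^2$ and a small constant $\eps$. Transposition and complementation each need order $d^4$ copies, while doing both needs only order $d^2$.

We derive these theorems from an exact formula. Let $\SW(n,r)$ be the distribution of the Young diagram obtained by weak Schur sampling $(P/r)^{\otimes n}$, and write $x_+=\max(x,0)$.

\begin{theorem}[Exact optimal fidelities]\label{thm:exact}
Fix one of the four tasks and any $n,k,r,s$. Let $p=\SW(n,r)$, $q=\SW(k,\tr Q)$ and $h_{ij}=d+1-i-j$. Define
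\begin{equation}\label{eq:f}
f(\lambda,\mu)=\prod_{i=1}^r\prod_{j=1}^s\Big(1+\frac{e_{ij}}{h_{ij}+\lambda_i}\Big)^{-1},
\qquad
e_{ij}=\begin{cases}
(\mu_i-\lambda_i)_+&\text{for cloning,}\\
\mu_i&\text{for transposition,}\\
\mu_j&\text{for complementation,}\\
(\mu_j-\lambda_i)_+&\text{for dualization.}
\end{cases}
\end{equation}
Then, with the maximum taken over all conditional probability distributions $\nu(\mu\mid\lambda)$,
\begin{equation}\label{eq:exact}
F(n,k)=\max_\nu\bigg(\sum_\mu\sqrt{q(\mu)\sum_\lambda p(\lambda)\,\nu(\mu\mid\lambda)\,f(\lambda,\mu)}\bigg)^2 .
\end{equation}
For $r=1$ this equals $\E_{\bmu\sim q}\,f((n),\bmu)$.
\end{theorem}

\subsection{Technical overview}

\paragraph{An upper bound for dualization.}
The \emph{Slater determinant} of a subspace is the wedge product of an orthonormal basis. It is easy to dualize: the Hodge star, which exchanges particles and holes, is a unitary taking the Slater determinant of $P$ to that of $I-P^T$. So we convert the input into Slater determinants, dualize those, and convert back. Figure~\ref{fig:alg} gives the algorithm.

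\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
Given $n$ copies of $P/r$:
\begin{enumerate}
\item Weak Schur sample to get $\blambda$, and set $t=\blambda_r$. Convert the remaining state into $t$ copies of the Slater determinant of $P$.
\item Apply the Hodge star to each copy.
\item Draw $\bmu\sim\SW(k,s)$. If $\bmu_1>t$, output any state. Otherwise, convert the $t$ determinants into the normalized $\bmu$-block of $((I-P^T)/s)^{\otimes k}$, and output it.
\end{enumerate}}}
\caption{The dualizer. The conversions in steps 1 and 3 are exact, by Proposition~\ref{prop:irreps}.}
\label{fig:alg}
\end{figure}

The algorithm succeeds when the \emph{last} row of the input diagram is at least as long as the \emph{first} row of the output diagram. For $n\ge r^2$ these lengths are roughly $(\sqrt{n/r}-\sqrt r)^2$ and $M$. Equating them gives $n^*$.

\paragraph{A lower bound for dualization.}
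The algorithm uses only the full-height columns of $\blambda$, which can hold a tiny fraction of its boxes. Formula \eqref{eq:f} shows that the rest cannot lower the threshold: every row of $\lambda$ pays for every row of $\mu$ that is longer. Below $n^*$, a constant fraction of the input rows stop short of a constant fraction of the output boxes, and the fidelity collapses.

\paragraph{The partially-transposed integral.}
The number $f(\lambda,\mu)$ is the best fidelity for converting one Schur block into another. For cloning, it is governed by the norm of $\int q_\lambda(P)^T\otimes q_\mu(P)\dd P$, where $q_\lambda$ is the irrep of $U(d)$ labeled by $\lambda$. The main lemma of \cite{FGSS26} bounds this norm in terms of the union $\lambda\cup\mu$. For dualization the output has a highest weight with negative entries, and that lemma does not apply.

We compute the norm for every pair of highest weights. The key observation is that the integral is the restriction of a standard intertwining operator for $GL(d,\C)$. Such an operator factors into $SU(2)$ operators, one for each pair of coordinates involved, and each factor is a qubit cloning problem. The union $\lambda\cup\mu$ is thereby explained as a maximum taken separately for each pair.

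\paragraph{A further application: Werner's theorem for all irreps.}
Let $\cQ_\alpha$ be the irrep of $U(d)$ with highest weight $\alpha\in\mathbb Z^d$. Its \emph{coherent states} are the images of the highest weight vector under $U\in U(d)$.

\begin{theorem}[Optimal conversion of coherent states]\label{thm:coherent}
For any highest weights $\alpha$ and $\beta$, the optimal worst-case fidelity for converting the coherent state of an unknown $U$ in $\cQ_\alpha$ into the coherent state of the same $U$ in $\cQ_\beta$ is
\[
\prod_{1\le a<b\le d}\min\Big(1,\ \frac{\alpha_a-\alpha_b+b-a}{\beta_a-\beta_b+b-a}\Big).
\]
It is attained by the generalized cloning map of Hayden, Maloney, Wang and Yang \cite{HMWY26}.
\end{theorem}

One-row weights give Werner's optimal pure state cloning fidelity \cite{Wer98}.

\subsection{Open problems}

\paragraph{The critical window.}
We locate the threshold only to first order. Formula \eqref{eq:exact} turns the shape of the transition into a question about the edges of two random Young diagrams.

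\paragraph{Efficient circuits.}
We count copies and ignore gates. Can the conversions in Figure~\ref{fig:alg} be implemented in polynomial time?

\paragraph{Other spectra.}
Our exact formulas use the flatness of the input and the target on their supports. Is there a comparable finite formula for states with two distinct nonzero eigenvalues?

\subsection{Related work}

The closest work is \cite{FGSS26}. From it we take the passage from fidelity to overlap with the target's support, and from there to the norm of a partially-transposed integral. Our evaluation of the untransposed integral follows \cite{SSW25,FGSS26}. Optimal pure state transposition was determined in \cite{BGSQ26}.

Fei and Wang \cite{FW26} build cloners from a classical transition rule on Young diagrams, followed by a channel between irreps. Our optimal channels have the same architecture. For projector states with fixed $r,d$ and $k/n\to\gamma>1$, they prove that the optimal squared cloning fidelity tends to $\gamma^{-rs}$, and they leave finite-copy optimality open. Theorem~\ref{thm:exact} expresses the optimum at every finite size.

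Hayden, Maloney, Wang and Yang \cite{HMWY26} define the generalized cloning map for every pair of irreps, and bound its error when $\beta-\alpha$ is itself a highest weight. In that case Theorem~\ref{thm:coherent} reduces to a ratio of dimensions, familiar from the cloning of coherent states \cite{Wer98,CY14}; see also \cite{HLVG26} on structured pure states. Our contribution is the exact fidelity, and optimality, for all pairs.

Yamaguchi and Tajima \cite{YT26} determine asymptotic conversion rates between fixed mixed states under covariant channels. Such rates concern fixed $d$ and $k\to\infty$, where only the term $rk/s$ of Theorem~\ref{thm:dual} is visible. The use of antisymmetric subspaces to implement complex conjugation appears in the work of Miyazaki, Soeda and Murao on unitaries \cite{MSM19}.

The factorization of intertwining operators is due to Gindikin and Karpelevich \cite{GK62} and Schiffmann \cite{Sch71}, and its consequences for complex groups are classical \cite{Duf75,Kna86}. We prove the case we need in matrix language. The new step is to identify the cloning integral with such an operator.

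\section{Preliminaries}

Random diagrams are written in boldface. We write $\ell(\lambda)$ for the number of nonempty rows of $\lambda$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Integrals over compact groups use Haar probability measure.

\subsection{Representation theory}

\subsubsection{Irreps of the unitary group}

A \emph{highest weight} is a weakly decreasing vector $\alpha\in\mathbb Z^d$. The irrep $\cQ_\alpha$ has a unit highest weight vector $v_\alpha$, and it extends holomorphically to $GL(d,\C)$. We write $g_\alpha$ for the action of $g$, so that $(g^\dagger)_\alpha=g_\alpha^\dagger$. For $a<b$, put
\[
\alpha[a,b]=\alpha_a-\alpha_b+b-a\ \ge 1 .
\]

Split $\{1,\dots,d\}$ into consecutive \emph{blocks}. Let $H\subseteq U(d)$ be the block-diagonal subgroup, and let $\cR$ be the set of pairs $a<b$ lying in different blocks. The span $W_\alpha$ of $Hv_\alpha$ is an irrep of $H$, and it occurs only once in $\cQ_\alpha$. It is fixed pointwise by the block upper unitriangular matrices, that is, the block upper triangular matrices with identity diagonal blocks. Weyl's dimension formula gives
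\begin{equation}\label{eq:weyl}
\frac{\dim\cQ_\alpha}{\dim W_\alpha}=\prod_{(a,b)\in\cR}\frac{\alpha[a,b]}{b-a}.
\end{equation}
Let $\Pi_\alpha$ be the projector onto $W_\alpha$, and set
\[
\Pi_\alpha(U)=U_\alpha\Pi_\alpha U_\alpha^\dagger,\qquad \omega_\alpha(U)=\Pi_\alpha(U)/\dim W_\alpha .
\]
If all blocks are singletons, the $\omega_\alpha(U)$ are the coherent states.

The theorem of Parthasarathy, Ranga Rao and Varadarajan \cite{PRV67} says that $\overline{\cQ_\alpha}\otimes\cQ_\beta$ contains exactly one copy of the irrep whose highest weight is the decreasing rearrangement of $\beta-\alpha$. This copy is the \emph{PRV component}. The \emph{generalized cloning map} \cite{HMWY26} is the channel whose Choi matrix is proportional to the projector onto it.

\subsubsection{Schur--Weyl duality}\label{sec:sw}

We have $(\C^d)^{\otimes n}\cong\bigoplus_\lambda\cP_\lambda\otimes\cQ_\lambda$, where $\lambda$ ranges over partitions of $n$ with at most $d$ rows and $\cP_\lambda$ is an irrep of $S_n$. We take this change of basis to be real.

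For projector states we always use two blocks, of sizes $r$ and $s$. Write $P=UP_0U^\dagger$, where $P_0$ projects onto the first $r$ coordinates. Then
\begin{equation}\label{eq:input}
(P/r)^{\otimes n}\cong\bigoplus_\lambda p(\lambda)\cdot\frac{I}{\dim\cP_\lambda}\otimes\omega_{(\lambda,0^s)}(U),
\qquad p(\lambda)=\frac{\dim\cP_\lambda\cdot\dim W_{(\lambda,0^s)}}{r^n},
\end{equation}
where $\lambda=(\lambda_1,\dots,\lambda_r)$. This distribution $p$ is $\SW(n,r)$.

Next, $I-P^T=\overline U(I-P_0)\overline U^{\,\dagger}$. For a partition $\mu$ with at most $s$ rows, the irrep $U\mapsto\overline U_\mu$ has highest weight $\mu^\vee=(0^r,-\mu_s,\dots,-\mu_1)$. In this irrep, $(I-P_0)^{\otimes k}$ projects onto the span of the weight vectors whose first $r$ weights vanish. That span is irreducible under $H$ and contains $v_{\mu^\vee}$, so it is $W_{\mu^\vee}$. Hence, with $q=\SW(k,s)$,
\begin{equation}\label{eq:output}
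\big((I-P^T)/s\big)^{\otimes k}\cong\bigoplus_\mu q(\mu)\cdot\frac{I}{\dim\cP_\mu}\otimes\omega_{\mu^\vee}(U).
\end{equation}
The targets of transposition and complementation are the complex conjugates of the targets of cloning and dualization.

\subsection{Random Young diagrams}

A diagram $\blambda\sim\SW(n,r)$ is distributed as the RSK shape of a uniformly random word in $\{1,\dots,r\}^n$. Its first row is the length of the longest weakly increasing subsequence, and $\ell(\blambda)$ is the length of the longest strictly decreasing subsequence. Appending letters only adds boxes, so the diagrams for different $n$ can be coupled to be nested. We use the bounds
\begin{equation}\label{eq:means}
\E\blambda_1\le n/r+2\sqrt n,\qquad \E\,\ell(\blambda)\le2\sqrt n .
\end{equation}
The first is from \cite{OW16}. The second follows from the same bound for random permutations \cite{VK85}, by breaking ties at random.

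The length $Z$ of the longest weakly increasing subsequence satisfies $\Pr[Z\ge\E Z+t]\le\exp(-t^2/(2\E Z+2t/3))$ \cite{BLM00}. Taking $t=2\sqrt{ML}+L$, we get, for $\bmu\sim\SW(k,s)$ and any $L>0$,
\begin{equation}\label{eq:toptail}
\Pr\big[\bmu_1\ge(\sqrt M+\sqrt L)^2\big]\le e^{-L}.
\end{equation}

We also need tail bounds for the last rows. We derive them from Johansson's description of the Poissonized diagram as a Charlier ensemble \cite{Joh01}.

\begin{lemma}\label{lem:bottom}
Let $\blambda\sim\SW(n,r)$ and $\theta=n/r$.
\begin{enumerate}
\item[(a)] If $t,L>0$ and $\sqrt\theta\ge\sqrt r+\sqrt t+\sqrt L$, then $\Pr[\blambda_r<t]\le2re^{-L}$.
\item[(b)] For integers $1\le t<r$, we have $\Pr[\ell(\blambda)>r-t]\le2t\big((\sqrt\theta+\sqrt t)^2/(r-t)\big)^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace the word length by a Poisson variable of mean $n$, whose median is $n$. Both events are monotone in the word length, so it suffices to prove the bounds for the Poissonized diagram without the factor $2$.

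Let $X$ be the set of the numbers $x_i=\blambda_i+r-i$ for $1\le i\le r$. By \eqref{eq:input} and the dimension formulas, the probability of $X$ is proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i\theta^{x_i}/x_i!$. This is the outcome distribution of measuring, in the basis $\ket0,\ket1,\dots$, the Slater determinant of the space
\[
\Big\{\sum_{x\ge0}g(x)\sqrt{\theta^x/x!}\,\ket x:\ g\text{ a polynomial of degree less than }r\Big\}.
\]
Let $\hat a\ket x=\sqrt x\ket{x-1}$ and $D=\exp(\sqrt\theta(\hat a^\dagger-\hat a))$, so that $D\hat aD^\dagger=\hat a-\sqrt\theta$. Let $E_t$ project onto the span of the $\ket x$ with $x<t$. The space above is spanned by the vectors $(\hat a^\dagger)^jD\ket0$ with $j<r$, so its projector is $DE_rD^\dagger$. Therefore $\Pr[x\in X]=\bra xDE_rD^\dagger\ket x$. Note also that $\hat a$ preserves the range of $E_t$ and has norm at most $\sqrt t$ there.

For (a), a union bound gives $\Pr[\blambda_r<t]\le\|E_tDE_r\|_2^2\le r\|E_tDE_r\|^2$. Put $Y=\hat a+\hat a^\dagger$. For real $u$ we have $e^{2uY}=e^{2u^2}e^{2u\hat a^\dagger}e^{2u\hat a}$, and hence $\|e^{uY}E_t\|^2\le e^{2u^2+4|u|\sqrt t}$. Since $D^\dagger YD=Y+2\sqrt\theta$, for $u>0$ we obtain
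\[
\|E_tDE_r\|^2\le\|e^{uY}E_t\|^2\,\|e^{-uY}DE_r\|^2\le\exp\big(4u^2-4u(\sqrt\theta-\sqrt r-\sqrt t)\big).
\]
For $u=\sqrt L/2$, this is at most $e^{-L}$.

For (b), if $X$ contains $0,\dots,t-1$, then the last $t$ rows are empty. So the probability in question is at most $t\|(I-E_r)D^\dagger E_t\|^2$. Since $(\hat a^\dagger)^t\hat a^t\succeq(r-t)^t(I-E_r)$,
\[
(r-t)^t\,\|(I-E_r)D^\dagger E_t\|^2\le\|\hat a^tD^\dagger E_t\|^2=\|(\hat a-\sqrt\theta)^tE_t\|^2\le(\sqrt t+\sqrt\theta)^{2t}.\qedhere
\]
\end{proof}

Finally, we use Biane's limit shape theorem \cite[Theorem 3]{Bia01}. Suppose $n\to\infty$ and $\sqrt n/r\to c\in[0,\infty)$. In the coordinates $(\text{column}-\text{row})/\sqrt n$ and $(\text{column}+\text{row})/\sqrt n$, the boundary of $\blambda\sim\SW(n,r)$ converges uniformly in probability to the graph of an explicit function $\Omega_c$. This function has $|\Omega_c'|<1$ on $(c-2,c+2)$ and $\Omega_c(c+2)=c+2$. If $c>1$, it also has $\Omega_c(c-2)=c-2+2/c$.

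Thus the row and column coordinates are strictly monotone along this arc. The arc ends at row $0$ and column $(c+2)\sqrt n$. For $c>1$, it starts at row $r$ and column $(c-1)^2r$. Looking near the two endpoints gives the following.

\begin{lemma}\label{lem:shape}
In this limit, for every $\zeta>0$ there is an $\eta>0$ such that, with probability tending to one:
\begin{enumerate}
\item[(a)] at least $\eta\sqrt n$ rows have length at least $(c+2-\zeta)\sqrt n$;
\item[(b)] if $c>1$, at least $\eta r$ of the rows $\blambda_1,\dots,\blambda_r$ have length at most $((c-1)^2+\zeta)r$.
\end{enumerate}
\end{lemma}

\section{Sample-optimal dualization of projector states}

\subsection{Exact fidelities via Young diagrams}

We first treat one input irrep and one output irrep, for an arbitrary block structure. The next lemma is our main technical result. Its proof is postponed to Section~\ref{sec:integral}.

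\begin{lemma}[The partially-transposed integral]\label{lem:integral}
For all highest weights $\alpha,\beta$,
\[
\Big\|\int\Pi_\alpha(U)^T\otimes\Pi_\beta(U)\dd U\Big\|=\prod_{(a,b)\in\cR}\frac{b-a}{\max(\alpha[a,b],\beta[a,b])},
\]
and the PRV component lies in the top eigenspace.
\end{lemma}

Without the partial transpose, the computation is short.

\begin{lemma}\label{lem:untransposed}
For all highest weights $\alpha,\beta$,
\[
\Big\|\int\Pi_\alpha(U)\otimes\Pi_\beta(U)\dd U\Big\|=\prod_{(a,b)\in\cR}\frac{b-a}{(\alpha+\beta)[a,b]} .
\]
\end{lemma}

\begin{proof}
Decompose $W_\alpha\otimes W_\beta$ into orthogonal irreps of $H$. Each is fixed by the block upper unitriangular matrices, so its highest weight vector is also a highest weight vector for $U(d)$. Each summand is therefore the subspace $W_\tau$ of a copy of some $\cQ_\tau$, and these copies are orthogonal. By Schur's lemma and \eqref{eq:weyl}, the nonzero eigenvalues of the integral are the numbers $\prod_{\cR}(b-a)/\tau[a,b]$.

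The weight $\alpha+\beta$ occurs, and it majorizes every other $\tau$ within each block. So $(\tau_a-a)_a$ is a convex combination of within-block permutations of $(\alpha_a+\beta_a-a)_a$. The function $x\mapsto\sum_{\cR}\ln(x_a-x_b)$ is concave and invariant under these permutations. Hence $\prod_{\cR}\tau[a,b]$ is smallest at $\tau=\alpha+\beta$.
\end{proof}

The next lemma turns such norms into fidelities.

\begin{lemma}\label{lem:choi}
Let $\Pi'(U)$ denote either $\Pi_\beta(U)$ or its complex conjugate, and let $\omega'(U)$ be its normalization. Put
\[
S=\int\Pi_\alpha(U)^T\otimes\Pi'(U)\dd U,\qquad f=\frac{\dim\cQ_\alpha}{\dim W_\alpha}\,\|S\|.
\]
\begin{enumerate}
\item[(a)] Every completely positive map $\cC$ satisfies $\int\tr\big(\cC(\omega_\alpha(U))\,\Pi'(U)\big)\dd U\le f\cdot\tr\cC(I/\dim\cQ_\alpha)$.
\item[(b)] Take any nonzero $U(d)$-invariant subspace of the top eigenspace of $S$. A multiple of its projector is the Choi matrix of a channel $\cC$. For all $U$, the state $\cC(\omega_\alpha(U))$ equals $f\omega'(U)$ plus a positive operator supported on the kernel of $\Pi'(U)$.
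\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the Choi matrix of $\cC$. The integral in (a) is $\tr(JS)/\dim W_\alpha$, and $\tr(JS)\le\|S\|\tr J=\|S\|\tr\cC(I)$.

For (b), the partial trace of the projector over the output is invariant, hence scalar by Schur's lemma. So a multiple of the projector defines a covariant channel, and this channel attains equality in (a). Its output on $\omega_\alpha(I)$ commutes with $H$. The range of $\Pi'(I)$ is an irrep of $H$ of multiplicity one, so the output acts on it as a scalar, with no off-diagonal terms. Covariance gives the same decomposition for every $U$, and equality in (a) identifies the weight as $f$.
\end{proof}

\begin{proposition}\label{prop:irreps}
The optimal worst-case fidelity for converting $\omega_\alpha(U)$ into $\omega_\beta(U)$ is
\[
\prod_{(a,b)\in\cR}\min\big(1,\ \alpha[a,b]/\beta[a,b]\big),
\]
and the generalized cloning map attains it.
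\end{proposition}

\begin{proof}
By \eqref{eq:weyl} and Lemma~\ref{lem:integral}, this product is the number $f$ of Lemma~\ref{lem:choi}. Data processing for the measurement $\{\Pi_\beta(U),I-\Pi_\beta(U)\}$ gives $\Fid(\sigma,\omega_\beta(U))\le\tr(\sigma\Pi_\beta(U))$ for every state $\sigma$. So part (a) of that lemma gives the upper bound. Part (b), applied to the PRV component, attains it.
\end{proof}

Singleton blocks give Theorem~\ref{thm:coherent}. We now return to two blocks and sum over diagrams.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Index $\cR$ by $a=i$ and $b=d+1-j$, with $i\le r$ and $j\le s$. Then
\[
b-a=h_{ij},\qquad(\lambda,0^s)[a,b]=h_{ij}+\lambda_i,\qquad\mu^\vee[a,b]=h_{ij}+\mu_j .
\]
By Section~\ref{sec:sw}, the input block $\lambda$ and the target block $\mu$ are as in Lemma~\ref{lem:choi}. The number $f$ there equals $f(\lambda,\mu)$. This follows from Lemma~\ref{lem:integral} for cloning and dualization. For the other two tasks, $S$ is the complex conjugate of the integral in Lemma~\ref{lem:untransposed}, and it follows from that lemma.

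Let $\cC$ be any channel. Define $\cC_{\lambda\mu}$ by attaching the maximally mixed state on $\cP_\lambda$, applying $\cC$, projecting onto the block $\mu$, and tracing out $\cP_\mu$. Put $\nu(\mu\mid\lambda)=\tr\cC_{\lambda\mu}(I/\dim\cQ_\lambda)$. The sum of these numbers over the support of $q$ is at most one.

Measure the output using the projectors onto the supports of the target's blocks, together with their complement. Let $o_U(\mu)$ be the probability of outcome $\mu$. By data processing, the square root of the fidelity is at most $\sum_\mu\sqrt{q(\mu)o_U(\mu)}$. By Lemma~\ref{lem:choi}(a),
\[
\int o_U(\mu)\dd U\le\sum_\lambda p(\lambda)\nu(\mu\mid\lambda)f(\lambda,\mu).
\]
Average over $U$, apply Jensen's inequality, and increase $\nu$ to a conditional distribution if necessary. This proves ``$\le$'' in \eqref{eq:exact}.

Conversely, given $\nu$, measure $\lambda$, discard $\cP_\lambda$, and draw $\mu$ from $\nu(\cdot\mid\lambda)$. Then apply a channel from Lemma~\ref{lem:choi}(b) and attach the maximally mixed state on $\cP_\mu$. In block $\mu$, the output is the normalized target block with weight $\sum_\lambda p(\lambda)\nu(\mu\mid\lambda)f(\lambda,\mu)$, plus a part orthogonal to the target. Its fidelity is therefore the objective in \eqref{eq:exact}. The formula for $r=1$ is contained in the next corollary.
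\end{proof}

\begin{corollary}\label{cor:bounds}
Let $\blambda\sim p$ and $\bmu\sim q$ be independent. For every positive function $w$ on the support of $q$,
\[
\E f(\blambda,\bmu)\ \le\ F(n,k)\ \le\ \E\big[1/w(\bmu)\big]\cdot\E\big[\max_\mu w(\mu)f(\blambda,\mu)\big].
\]
If $r=1$, the first inequality is an equality.
\end{corollary}

\begin{proof}
For the first inequality, take $\nu(\mu\mid\lambda)$ proportional to $q(\mu)\,\E f(\blambda,\mu)$ in \eqref{eq:exact}. The second is Cauchy--Schwarz. If $r=1$, then $\blambda=(n)$, and we may take $w(\mu)=1/f((n),\mu)$.
\end{proof}

\subsection{Upper bounds via Slater determinants}

\begin{proposition}\label{prop:upper}
Let $L=\ln(4r/\eps)$. If $n\ge r(\sqrt r+\sqrt M+2\sqrt L)^2$, the dualizer in Figure~\ref{fig:alg} has fidelity at least $1-\eps$.
\end{proposition}

\begin{proof}
The three steps pass through the states $\omega_\alpha(U)$ for the weights
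\[
(\lambda,0^s)\ \longrightarrow\ (t^r,0^s)\ \longrightarrow\ (0^r,(-t)^s)\ \longrightarrow\ \mu^\vee ,
\]
where exponents denote repeated entries. The middle two states are $t$ copies of the Slater determinants of $P$ and of $I-P^T$. Their irreps differ by a power of the determinant, and the Hodge star identifies them. Along the chain, $\alpha[a,b]-h_{ij}$ takes the values $\lambda_i,t,t,\mu_j$. If $\mu_1\le t=\lambda_r$, these never increase, so every step is exact by Proposition~\ref{prop:irreps}.

Consequently the output dominates, in the positive semidefinite order, the target with its $\mu$-block multiplied by $\Pr[\blambda_r\ge\mu_1]$. Put $t_0=(\sqrt M+\sqrt L)^2$. Fidelity is monotone in this order, so
\[
\Fid\ \ge\ \Big(\sum_\mu q(\mu)\sqrt{\Pr[\blambda_r\ge\mu_1]}\Big)^2\ \ge\ \Pr[\bmu_1\le t_0]^2\cdot\Pr[\blambda_r\ge t_0].
\]
By \eqref{eq:toptail} and Lemma~\ref{lem:bottom}(a), this is at least $1-(2+2r)e^{-L}\ge1-\eps$.
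\end{proof}

\subsection{Lower bounds via short rows}

In this subsection, $F$ and $f$ refer to dualization.

\begin{proposition}\label{prop:lower}
Suppose $kr\ge d$, $\eps\le1/800$ and $F(n,k)\ge1-\eps$. Then $n>\max(r^2/64,\ rM/260)$. If $r\ge2$, then also $n\ge r\log_4(1/(2\eps))$.
\end{proposition}

\begin{proposition}\label{prop:strong}
Fix $\delta\in(0,1)$. If $d\to\infty$, $kr/d\to\infty$ and $n\le(1-\delta)n^*$, then $F(n,k)\to0$.
\end{proposition}

We prove the two propositions in five steps.

\paragraph{Step 1.}
We bound the fidelity in terms of two events. Given a level $\Lambda>0$ and numbers $\eta,\eta'>0$, let
\[
\cX=\{\lambda:\ \lambda_i\le\Lambda\text{ for at least }\eta r\text{ indices }i\le r\},\qquad
\cY=\Big\{\mu:\ \mu_1\le16M,\ \sum_j(\mu_j-\Lambda)_+\ge\eta'k\Big\}.
\]
The $(i,j)$ factor of $f$ equals $1-(\mu_j-\lambda_i)_+/(h_{ij}+\mu_j)$, and $h_{ij}<d$. So on $\cX\times\cY$,
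\begin{equation}\label{eq:loss}
f(\lambda,\mu)\le\exp\Big(-\frac{\eta\eta'\,rk}{d+16M}\Big).
\end{equation}
Let $\gamma\le1$ be any number at least as large as the right-hand side. Apply Corollary~\ref{cor:bounds} with $w=1$ on $\cY$ and $w=\gamma$ elsewhere. Then $wf\le\gamma$ whenever $\lambda\in\cX$, and $wf\le1$ always. Hence
\begin{equation}\label{eq:events}
F(n,k)\le\big(1+q(\cY^c)(1/\gamma-1)\big)\cdot\big(1-p(\cX)(1-\gamma)\big).
\end{equation}

\paragraph{Step 2.}
We prove the first bound of Proposition~\ref{prop:lower}. Take $\Lambda=M/130$ and $\eta=\eta'=1/2$.

If $n\le rM/260$, at most $r/2$ rows can exceed $\Lambda$, so $p(\cX)=1$. If $n\le r^2/64$, then \eqref{eq:means} and Markov's inequality give $\Pr[\ell(\blambda)>r/2]\le1/2$, so $p(\cX)\ge1/2$.

Similarly, with probability at least $7/8$ we have both $\bmu_1\le16M$ and $\ell(\bmu)\le32\sqrt k$. Since also $\ell(\bmu)\le s$, this gives $\ell(\bmu)M\le65k$. Therefore $\sum_j(\bmu_j-\Lambda)_+\ge k-\ell(\bmu)\Lambda\ge k/2$, and so $q(\cY^c)\le1/8$.

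Finally, $d\le kr$ and $M\le3k$ give $d+16M\le49kr$. We may thus take $\gamma=199/200\ge e^{-1/196}$. If $n\le\max(r^2/64,rM/260)$, then \eqref{eq:events} yields
\[
F(n,k)\le\Big(1+\frac1{8\cdot199}\Big)\Big(1-\frac1{400}\Big)<1-\frac1{800},
\]
a contradiction.

\paragraph{Step 3.}
We prove the logarithmic bound. Let $z=r-\ell(\lambda)$ be the number of empty rows. Keeping only these rows in \eqref{eq:f} gives $1/f\ge1+zk/d\ge1+z/r$. Hence $f\le1-z/(2r)$ for every $\mu$.

A strictly decreasing subsequence uses distinct letters, so $z$ is at least the number of letters missing from the random word. For $r\ge2$, this gives $\E z\ge r(1-1/r)^n\ge r4^{-n/r}$. Corollary~\ref{cor:bounds} with $w=1$ now gives $\eps\ge\frac12 4^{-n/r}$. This proves Proposition~\ref{prop:lower}.

\paragraph{Step 4.}
We turn to Proposition~\ref{prop:strong}. Its hypotheses force $k\to\infty$ and $M\to\infty$. By passing to subsequences, we may assume that $M/r\to m$ and $\sqrt k/s\to c'$, with both limits in $[0,\infty]$. We claim that $p(\cX)\to1$ for $\Lambda=(1-\eta)M$ and some fixed $\eta>0$.
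\begin{itemize}
\item Suppose $m=\infty$. Then eventually $n\le(1-\delta/2)rM$. For $\eta=\delta/4$, at most $r(1-2\eta)/(1-\eta)\le(1-\eta)r$ rows can exceed $\Lambda$.
\item Suppose $0<m<\infty$, so that $r\to\infty$. Choose $c>1$ with $\sqrt{1-\delta}\,(1+\sqrt m)<c<1+\sqrt m$. Eventually $n\le c^2r^2$, and by nesting we may increase $n$ to $\lceil c^2r^2\rceil$. Since $(c-1)^2<m$, Lemma~\ref{lem:shape}(b) gives the claim for small $\eta$.
\item Suppose $m=0$. Then $r\to\infty$ and $\limsup n/r^2\le1-\delta$. Choose $\eta$ with $(\sqrt{1-\delta}+\sqrt\eta)^2<1-\eta$. By Lemma~\ref{lem:bottom}(b) with $t=\lceil\eta r\rceil$, at least $\eta r$ rows are empty with probability tending to one.
\end{itemize}

\paragraph{Step 5.}
We show that $q(\cY)\to1$ for this $\Lambda$ and some fixed $\eta'>0$. The condition $\bmu_1\le16M$ holds with probability tending to one, by \eqref{eq:toptail} with $L=M$.

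If $c'=\infty$, then $sM/k\to1$, and eventually $\sum_j(\bmu_j-\Lambda)_+\ge k-s\Lambda\ge\eta k/2$. If $c'<\infty$, then $\Lambda/\sqrt k\to(1-\eta)(c'+2)\le c'+2-2\eta$. Apply Lemma~\ref{lem:shape}(a) to $\bmu$ with $\zeta=\eta$. With probability tending to one, $\Omega(\sqrt k)$ rows exceed $\Lambda$ by at least $\eta\sqrt k/2$, as required.

To finish, observe that $rs\ge d-1$, so
\[
\frac{d+16M}{rk}=\frac d{rk}+\frac{16}{rs}+\frac{32}{r\sqrt k}\longrightarrow0 .
\]
The right-hand side of \eqref{eq:loss} therefore tends to zero. Then \eqref{eq:events} gives $\limsup F(n,k)\le\gamma$ for every fixed $\gamma\in(0,1)$. This proves Proposition~\ref{prop:strong}.

\subsection{The sample complexity of dualization}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Part (i) is Proposition~\ref{prop:upper}. Its bound is $O(r^2+rM+r\log(1/\eps))$, so part (ii) follows from Proposition~\ref{prop:lower}. In part (iii) we have $M\to\infty$, and hence $\ln(4r/\eps)=o(r+M)$ for each fixed $\eps$. The bound in (i) is then $(1+o(1))n^*$, which gives the first half of (iii). The second half is Proposition~\ref{prop:strong}.
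\end{proof}

\subsection{The partially-transposed integral}\label{sec:integral}

It remains to prove Lemma~\ref{lem:integral}. The block structure is again arbitrary. Identify $\overline{\cQ_\alpha}\otimes\cQ_\beta$ with the space of linear maps $K:\cQ_\alpha\to\cQ_\beta$. The integral becomes the positive semidefinite operator
\[
S(K)=\int\Pi_\beta(U)\,K\,\Pi_\alpha(U)\dd U .
\]
We will encode $K$ as a function on $GL(d,\C)$, in such a way that $S$ becomes a product of one-variable integrals.

\subsubsection{Background for the proof}

\paragraph{Coordinates.}
Let $Z$ range over the block lower unitriangular matrices. Let $\mathrm dZ$ be Lebesgue measure on the free entries $Z_{ba}\in\C$, for $(a,b)\in\cR$. Write $Z=VR$ for the QR decomposition, with $V=V(Z)$ unitary and $R$ upper triangular with positive diagonal. Note that $\prod_aR_{aa}=1$. We use the standard formula for the invariant measure on $U(d)/H$ \cite[Section V.6]{Kna86}: if $\psi$ is continuous and right $H$-invariant, then
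\begin{equation}\label{eq:measure}
\int_{U(d)}\psi(V)\dd V=C\int\psi(V(Z))\prod_{(a,b)\in\cR}\Big(\frac{R_{bb}}{R_{aa}}\Big)^2\dd Z .
\end{equation}
The constant $C>0$ depends only on the blocks.

\paragraph{Function spaces.}
For $x,y\in\mathbb Z^d$, let $\cI(x,y)$ be the space of continuous functions $\phi$ on $GL(d,\C)$ such that
\begin{equation}\label{eq:induced}
\phi(gR)=\phi(g)\prod_{a=1}^dR_{aa}^{\,a-y_a}\,\overline{R_{aa}}^{\,a-x_a}
\end{equation}
for all invertible upper triangular $R$. By the QR decomposition, such functions correspond exactly to continuous functions on $U(d)$ that have weight $x-y$ under right multiplication by diagonal unitaries. We give $\cI(x,y)$ the norm of $L^2(U(d))$.

Call $\phi\in\cI(x,y)$ \emph{minimal} if, on $U(d)$, it is a linear combination of matrix entries of the irrep whose highest weight is the decreasing rearrangement of $x-y$.

\paragraph{One swap.}
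For $a<d$, let $w_a$ be the permutation matrix exchanging $a$ and $a+1$, and let $Z_a(z)=I+z\ket{a+1}\bra a$. Define
\[
(\cA_a\phi)(g)=\frac1\pi\int_\C\phi\big(g\,w_aZ_a(z)\big)\dd^2z .
\]

\begin{lemma}\label{lem:swap}
Let $\phi\in\cI(x,y)$, and suppose that $\xi=x_a-x_{a+1}\ge1$ and $\eta=y_a-y_{a+1}\ge1$. Then the integral converges absolutely, $\cA_a\phi\in\cI(w_ax,w_ay)$, and
\[
\|\cA_a\phi\|\le\|\phi\|/\max(\xi,\eta).
\]
If $\phi$ is minimal, then equality holds and $\cA_a\phi$ is minimal.
\end{lemma}

\begin{proof}
Embed $SU(2)$ in the coordinates $a,a+1$. With $N=\sqrt{1+|z|^2}$, the QR decomposition of $Z_a(z)$ in these coordinates is
\[
\begin{pmatrix}1&0\\z&1\end{pmatrix}=V_z\begin{pmatrix}N&\bar z/N\\0&1/N\end{pmatrix},
\qquad V_z=\frac1N\begin{pmatrix}1&-\bar z\\z&1\end{pmatrix}.
\]
By \eqref{eq:induced}, the integrand equals $\phi(gw_aV_z)N^{-2-\xi-\eta}$. This gives absolute convergence and continuity.

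Next, let $R$ be upper triangular, and put $z'=(R_{aa}z+R_{a,a+1})/R_{a+1,a+1}$. Multiplying out gives $Rw_aZ_a(z)=w_aZ_a(z')R'$, where $R'$ is upper triangular and its diagonal is that of $R$ with entries $a$ and $a+1$ exchanged. Since $\mathrm d^2z=|R_{a+1,a+1}/R_{aa}|^2\dd^2z'$, the function $\cA_a\phi$ satisfies \eqref{eq:induced} for $(w_ax,w_ay)$.

For the norm, let $\varrho(V)\phi=\phi(\,\cdot\,V)$ be the unitary action of $SU(2)$ on $L^2(U(d))$. Write $v$ for the top left entry of $V\in SU(2)$, and set
\[
\cB=\int_{SU(2)}v^{\eta-1}\,\bar v^{\,\xi-1}\varrho(V)\dd V .
\]
The function $\phi$ has weight $\xi-\eta$ under $\mathrm{diag}(e^{i\theta},e^{-i\theta})$. So the integrand of $\cB\phi$ is invariant under right multiplication of $V$ by these matrices. The invariant probability measure on the quotient is $\pi^{-1}N^{-4}\dd^2z$, and $v=1/N$ at $V_z$. Therefore $(\cA_a\phi)(U)=(\cB\phi)(Uw_a)$ for unitary $U$, and $\|\cA_a\phi\|=\|\cB\phi\|$.

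The function $v^{\eta-1}$ is the conjugate of a diagonal matrix entry of the $\eta$-dimensional irrep of $SU(2)$. By Schur orthogonality, $\eta\int v^{\eta-1}\varrho'(V)\dd V$ is an orthogonal projector for every unitary representation $\varrho'$. Take $\varrho'(V)=\overline V^{\otimes(\xi-1)}\otimes\varrho(V)$, and compress each of the $\xi-1$ qubits to its first basis vector. This gives $\|\cB\|\le1/\eta$. Exchanging the roles of $v$ and $\bar v$ gives $\|\cB\|\le1/\xi$.

Finally, let $\phi$ be minimal, and suppose $\xi\ge\eta$. The raising operator of $SU(2)$ would send $\phi$ to a vector whose weight has larger Euclidean norm than $x-y$. The irrep in question has no such weight. So $\phi$ is a highest weight vector for $SU(2)$, and $\langle\phi,\varrho(V)\phi\rangle=v^{\xi-\eta}\|\phi\|^2$. Since $|v|^2$ is uniform on $[0,1]$,
\[
\langle\phi,\cB\phi\rangle=\|\phi\|^2\int|v|^{2(\xi-1)}\dd V=\|\phi\|^2/\xi ,
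\]
which forces equality. If $\xi<\eta$, use the lowering operator instead. The function $\cA_a\phi$ is an integral of right translates of $\phi$, so it is minimal too.
\end{proof}

\subsubsection{Proving Lemma~\ref{lem:integral}}

\begin{proof}
\emph{Encoding $K$ as a function.}
Let $\sigma$ be the permutation that reverses each block. Its permutation matrix lies in $H$. It maps $v_\alpha$ to a lowest weight vector $u_\alpha$ of $W_\alpha$, of weight $(\alpha_{\sigma(a)})_a$. Define $u_\beta$ in the same way, and put
\[
x_a=\alpha_{\sigma(a)}-\sigma(a),\qquad y_a=\beta_{\sigma(a)}-\sigma(a),\qquad
\phi_K(U)=\bra{u_\beta}U_\beta^\dagger KU_\alpha\ket{u_\alpha}\quad(U\in U(d)).
\]
The function $\phi_K$ has weight $x-y$. We extend it by \eqref{eq:induced} to an element of $\cI(x,y)$.

The map $K\mapsto\phi_K$ is injective. Indeed, if $\phi_K=0$, then $\bra{v_\beta}g_\beta^\dagger Kg_\alpha\ket{v_\alpha}$ vanishes for all unitary $g$. By the QR decomposition, it vanishes for all invertible $g$. The function $\bra{v_\beta}(g'_\beta)^\dagger Kg_\alpha\ket{v_\alpha}$ is holomorphic in $g$, antiholomorphic in $g'$, and zero on the diagonal $g=g'$. Hence it is identically zero, and $K=0$ by irreducibility.

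\medskip\noindent\emph{Rewriting $S$.}
By invariance of Haar measure,
\[
\phi_{S(K)}(U)=\int\bra{u_\beta}V_\beta\Pi_\beta\,(UV)_\beta^\dagger K(UV)_\alpha\,\Pi_\alpha V_\alpha^\dagger\ket{u_\alpha}\dd V .
\]
The integrand is right $H$-invariant, so we may apply \eqref{eq:measure} with $V=ZR^{-1}$. The matrix $Z^\dagger$ fixes $u_\beta$. The matrix $R^{-1}$ acts on $W_\beta$ through its block-diagonal part, which is upper triangular, and $u_\beta$ has the lowest weight in $W_\beta$. Therefore
\[
\bra{u_\beta}V_\beta\Pi_\beta=\bra{u_\beta}R_\beta^{-1}\Pi_\beta=\prod_aR_{aa}^{-\beta_{\sigma(a)}}\cdot\bra{u_\beta},
\]
and likewise for $\alpha$.

If the block of $a$ is $\{l+1,\dots,l'\}$, the exponent of $R_{aa}$ in \eqref{eq:measure} is $2(l+l'-d)=2a+2\sigma(a)-2(d+1)$. The constant term can be dropped, since $\prod_aR_{aa}=1$. Altogether,
\begin{equation}\label{eq:intertwiner}
\phi_{S(K)}(U)=C\int\phi_K(UV)\prod_aR_{aa}^{\,2a-x_a-y_a}\dd Z=C\int\phi_K(UZ)\dd Z .
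\end{equation}
The integral converges absolutely, because it came from a bounded integrand on $U(d)$.

\medskip\noindent\emph{Factoring the integral.}
Start from the list $(1,\dots,d)$, and reverse the order of the blocks while keeping the order inside each block. This can be done with $m=|\cR|$ adjacent swaps that exchange each pair of $\cR$ exactly once. Say the $t$-th swap acts on positions $j_t,j_t+1$, which hold the labels $a_t<b_t$ just before it. Moving the permutation matrices to the left gives
\[
w_{j_m}Z_{j_m}(z_m)\cdots w_{j_1}Z_{j_1}(z_1)=wZ,\qquad
Z=\big(I+z_m\ket{b_m}\bra{a_m}\big)\cdots\big(I+z_1\ket{b_1}\bra{a_1}\big),
\]
where $w=w_{j_m}\cdots w_{j_1}$. The matrix $Z$ is block lower unitriangular. Its $(b_t,a_t)$ entry is $z_t$ plus a polynomial in those $z_{t'}$ with $b_{t'}-a_{t'}<b_t-a_t$. So $(z_1,\dots,z_m)\mapsto Z$ is a measure-preserving bijection onto the block lower unitriangular matrices. By Fubini's theorem, \eqref{eq:intertwiner} becomes
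\[
\phi_{S(K)}(U)=C\pi^m\,(\cA_{j_m}\cdots\cA_{j_1}\phi_K)(Uw^{-1}).
\]

At the $t$-th swap, Lemma~\ref{lem:swap} applies with
\[
\xi=x_{a_t}-x_{b_t}=\alpha[\sigma(a_t),\sigma(b_t)],\qquad\eta=y_{a_t}-y_{b_t}=\beta[\sigma(a_t),\sigma(b_t)].
\]
Since $\sigma$ permutes the pairs in $\cR$, we conclude that
\begin{equation}\label{eq:final}
\|\phi_{S(K)}\|\le C\pi^m\prod_{(a,b)\in\cR}\frac1{\max(\alpha[a,b],\beta[a,b])}\cdot\|\phi_K\|,
\end{equation}
with equality if $\phi_K$ is minimal.

\medskip\noindent\emph{Reading off the eigenvalue.}
Let $K$ be an eigenvector of $S$. Since $\phi_K\ne0$, its eigenvalue is at most the constant in \eqref{eq:final}.

Now take a nonzero $K$ in the PRV component. It is an eigenvector, because $S$ commutes with the action of $U(d)$ and this component has multiplicity one. Moreover, $\phi_K$ is a linear functional of $U_\beta^\dagger KU_\alpha$, so it is a matrix coefficient of the dual of the PRV component. The highest weight of that dual is the decreasing rearrangement of $\alpha-\beta$, and hence of $x-y$. So $\phi_K$ is minimal, and the eigenvalue equals the constant in \eqref{eq:final}.

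Finally, for $\alpha=\beta=0$ we have $S=1$. This forces $C\pi^m=\prod_{\cR}(b-a)$, and the lemma follows.
\end{proof}

\section{Sample-optimal complementation of projector states}

In dualization, the numbers $e_{ij}$ vanish once the input rows are long enough. In complementation and transposition their sum never changes, and this is why the cost grows like $1/\eps$. The lower bound below follows the last step of the argument in \cite{FGSS26}. The exact formula supplies an upper bound with the same leading constant.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\kappa=\sum_{i,j}e_{ij}$. This is $kr$ for complementation and $ks$ for transposition, so in both cases $\kappa\ge d>r$ by hypothesis. We must show that the sample complexity is $(1\pm O(\sqrt{\eps\log(1/\eps)}))\,r\kappa/\eps$. Since $1\le h_{ij}<d$, formula \eqref{eq:f} gives, for every $\mu$,
\begin{equation}\label{eq:sandwich}
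1-\frac{\kappa}{1+\lambda_r}\ \le\ f(\lambda,\mu)\ \le\ 1-\frac{\kappa}{\kappa+d+\lambda_1}.
\end{equation}

\medskip\noindent\emph{Lower bound.}
Suppose $F(n,k)\ge1-\eps$. Apply Corollary~\ref{cor:bounds} with $w=1$, followed by \eqref{eq:sandwich}, Jensen's inequality and \eqref{eq:means}. We get
\[
\frac\kappa\eps\le\kappa+d+\E\blambda_1\le2\kappa+\big(\sqrt{n/r}+\sqrt r\big)^2 .
\]
Since $r\le\kappa$, this implies $\sqrt{n/r}\ge\sqrt{\kappa/\eps}\,(\sqrt{1-2\eps}-\sqrt\eps)$. Hence $n\ge(1-O(\sqrt\eps))\,r\kappa/\eps$.

\medskip\noindent\emph{Upper bound.}
Put $t=\kappa/(\eps-\eps^2)$ and $L=\ln(2r/\eps^2)$, and take $n=\lceil r(\sqrt r+\sqrt t+\sqrt L)^2\rceil$. Lemma~\ref{lem:bottom}(a) gives $\Pr[\blambda_r<t]\le\eps^2$. By Corollary~\ref{cor:bounds} and \eqref{eq:sandwich},
\[
F(n,k)\ge\E f(\blambda,\bmu)\ge1-\eps^2-\kappa/t=1-\eps .
\]
Since $r\le\kappa$ and $L\le\kappa\ln(2/\eps^2)$, we have $n\le(1+O(\sqrt{\eps\log(1/\eps)}))\,r\kappa/\eps$.
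\end{proof}

\end{document}
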